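# ONSET OF LANDSLIDES AND CHEEGER SETS BOUNDED BY HALF CIRCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anti-plane flow of a homogeneous Bingham material whose cross-section is a bounded Lipschitz domain of the plane, under a constant load that exceeds the Cheeger constant $h$ by a small amount $\delta$. We prove that the flow rate is always $O(\delta^{4/3})$ and that this exponent is optimal. It is attained, up to a logarithm, exactly when some Cheeger set is bounded by finitely many outward half circles of radius $1/h$. Otherwise the flow rate is $O(\delta^{3/2})$. We deduce that the normalized velocity can concentrate on an arbitrarily small fraction of the maximal Cheeger set. We also show that the unsteady flow stops in finite time at the critical load itself.

**Mathematics Subject Classification.** 49Q10, 49Q20, 76A05.

## 1. Introduction

Let $\Omega$ be a bounded Lipschitz domain of $\mathbb R^2$, and let

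$$h=h(\Omega):=\min\{P(E)/|E|\ :\ E\subset\Omega,\ |E|>0\}$$

be its Cheeger constant. The minimizers are the Cheeger sets of $\Omega$. In the landslide model of [9,11], with homogeneous coefficients, $h$ is the largest load that the soil can bear without moving. Under the load $h+\delta$, $\delta>0$, the velocity $u_\delta$ is the minimizer in $H^1_0(\Omega)$ of

$$J_\delta(u):=\frac12\int_\Omega|\nabla u|^2+\int_\Omega|\nabla u|-(h+\delta)\int_\Omega u, \tag{1.1}$$

and the flow rate is $Q(\delta):=\int_\Omega u_\delta$.

Cheeger sets are not unique in general. With this model among their motivations, Carlier, Comte and Peyré [4] compute the maximal one by a projection method, based on the selection result of [3]. It is then natural to ask whether all Cheeger sets are equally dangerous. *Which shapes give way fastest, how fast do they move, and need the maximal Cheeger set be the one that slides?*

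The answer involves a very particular shape. Let us call a Cheeger set *scalloped* if its boundary is a finite union of half circles of radius $1/h$, with the set on their concave side. For small $\delta$, we prove the following alternative (Theorem 5.2):

$$\begin{cases} c\,\delta^{4/3}|\log\delta|^{-1}\le Q(\delta)\le C\,\delta^{4/3} & \text{if $\Omega$ has a scalloped Cheeger set,}\\[2pt] Q(\delta)\le C\,\delta^{3/2} & \text{otherwise.}\end{cases} \tag{1.2}$$

In particular, no onset exponent lies strictly between $4/3$ and $3/2$. We give explicit domains for which $Q$ has exactly the order $\delta^{4/3}|\log\delta|^{-1}$ or $\delta^{3/2}$. When scalloped Cheeger sets exist, they are the ones selected by the flow (Theorem 5.3), even if the maximal Cheeger set is much larger.

The general upper bound comes from the inequality

$$\Big(\int_\Omega|u|\Big)^7\le C\Big(\int_\Omega|\nabla u|-h\int_\Omega|u|\Big)\Big(\int_\Omega|\nabla u|^2\Big)^3,\qquad u\in H_0^1(\Omega). \tag{1.3}$$

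It also implies that every unsteady flow stops in finite time under the critical load (Theorem 5.4). Our constants depend on $\Omega$ and are not explicit. We do not determine the best power of the logarithm in the upper bound.

The geometric nature of the threshold goes back to Mosolov and Miasnikov [15]. For a general Lipschitz section, the only earlier upper bound that we know is $Q(\delta)\le C\delta$, which follows from the classical energy identity (see [7]). For a disc, the explicit solution gives the order $\delta^2$. In a related problem, Iglesias, Mercier and Scherzer [10] obtain total variation minimizers as limits of rescaled velocities. It is shown in [3] that, for general weights, the $p$-Laplacian approximation need not select the maximal Cheeger set. Finite stopping times are well known below the critical load (see [6,8]), but the classical bound blows up as that load is approached. On the geometric side, we rely on Leonardi and Pratelli [13] and on Leonardi, Neumayer and Saracco [12].

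Section 2 recalls the model and explains the exponents. Section 3 describes Cheeger sets and nearly optimal sets close to them. In Section 4, we prove a stability estimate and deduce (1.3). The consequences for the flow are drawn in Section 5, and Section 6 contains the examples.

## 2. Motivations

### 2.1. Landslides near the threshold

Minimizing (1.1) amounts to solving the variational inequality (2.4) of [4] with $2\eta=g=1$ and $f=h+\delta$. We extend functions by zero outside $\Omega$ and set

$$\mathcal E(u):=\int|\nabla u|^2,\qquad D(u):=|Du|(\mathbb R^2)-h\int|u|,\qquad D(E):=P(E)-h|E|.$$

The *deficit* $D$ is nonnegative on subsets of $\Omega$. For $u\ge0$, the coarea formula gives $D(u)=\int_0^\infty D(\{u>s\})\,ds$.

We have $u_\delta\ge0$, and $u_\delta\ne0$ since $h$ is also the infimum of $\int|\nabla u|/\int|u|$ on $H^1_0(\Omega)$. Differentiating $a\mapsto J_\delta(au_\delta)$ at $a=1$ yields

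$$\mathcal E(u_\delta)+D(u_\delta)=\delta Q(\delta),\qquad \min J_\delta=-\tfrac12\mathcal E(u_\delta). \tag{2.1}$$

Minimizing $J_\delta$ over the positive multiples of a nonzero function $v\ge0$ in $H^1_0(\Omega)$, we obtain

$$D(v)\le\frac\delta2\int v\quad\Longrightarrow\quad Q(\delta)\ge\frac{\delta\,(\int v)^2}{4\,\mathcal E(v)}. \tag{2.2}$$

### 2.2. Boundary layers

The following heuristic is not used in the proofs. Smoothing the characteristic function of a Cheeger set over a layer of thickness $t$ costs a Dirichlet energy of about $1/t$. If the deficit is of order $t^k$, then (2.2) suggests $Q\approx\delta^{1+1/k}$.

The values $k=1$ and $k=2$ correspond to the wall layers and free shear layers of formal viscoplastic theory, see Oldroyd [16] and [1]. The value $k=3$ arises because the second variation of $D$ degenerates on a half circle with fixed ends. The main task is to show that no Lipschitz domain allows more.

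Homogeneity matters here. On the unit disc with the weights $f=1$ and $g=\max(|x|,1/2)$, the flow $x\mapsto x$ shows that the weighted Cheeger constant is $2$, and that the function $1-g\in H^1_0(\Omega)$ has zero weighted deficit. The weighted analogue of (1.3) is therefore false.

**From now on, we assume after a dilation that $h=1$.**

## 3. Cheeger sets and nearly optimal sets

### 3.1. Anchors

We normalize sets so that $\partial E$ is the support of $D\chi_E$, and we write $n=(n_x,n_y)$ for the outer normal. Three known facts will be used.

- **(F1)** If $0<|E|<4\pi$, then $D(E)>0$, by the isoperimetric inequality.
- **(F2)** If $A$ is a Cheeger set, then $\partial A\cap\Omega$ is an analytic curve. Its components, the *free arcs*, are arcs of unit circles of length at most $\pi$, with $A$ on their concave side [13, Prop. 2.5, Lem. 2.11].
- **(F3)** If $|n_x|\le Ln_y$ a.e. on $\partial^*E$ in a rectangle, then $E$ is there the subgraph of an $L$-Lipschitz function. Indeed, $\chi_E$ is nonincreasing in every direction of the cone $\{y\ge L|x|\}$.

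The next lemma is proved along the lines of [12, Prop. 2.9].

**Lemma 3.1.** *Let $A$ be a Cheeger set and $p\in\partial A$. There are orthonormal coordinates centred at $p$, a number $L\ge1$ and $L$-Lipschitz functions $\phi\le\psi$ such that, near $p$,*

$$A=\{y<\phi(x)\},\qquad\Omega=\{y<\psi(x)\}.$$

*Proof.* If $p\in\Omega$, use (F2) and take $\psi\equiv1$. Otherwise, write $\Omega=\{y<\psi(x)\}$ near $p$, where $\psi$ is $L_0$-Lipschitz and $L_0\ge1$. By (F3), it suffices to show that $|n_x|\le2L_0n_y$ a.e. on $\partial^*A$ near $p$. This is clear on $\partial\Omega$.

Fix a small $\ell>0$. Since $P(A)<\infty$, a small enough neighbourhood of $p$ meets only free arcs shorter than $\ell$ and finitely many longer ones that end at $p$.

A short arc has both ends on the graph of $\psi$, so it is a graph of slope at most $2L_0$. Let $Z$ be the region between the two graphs. Cutting $A$ along $\partial Z$ creates no perimeter, so $D(A\cap Z)+D(A\setminus Z)=0$. By (F1), $|A\cap Z|=0$. Thus $A$ lies below the arc, as required.

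Now take an arc ending at $p$, and let $n$ be the limit of its normal at $p$. It suffices to show that $|n_x|\le L_0n_y$. This means that the half plane $\{z\cdot n<0\}$ misses the cone $\Gamma=\{y>L_0|x|\}$.

Suppose that it does not. The arc and the upward vertical half line cut a small disc centred at $p$ into two parts. Let $Z$ be the part on the side of the arc where $A$ lies. Since $A$ misses $\Gamma$ near $p$, the set $A\cap Z$ lies in a convex cone with vertex $p$ and opening less than $\pi$, provided the disc is small.

Let $B$ be the disc inscribed in this cone whose centre $z_t$ is at a small distance $t<1$ from $p$. Let $G$ be the part of $A\cap Z$ between $p$ and $B$, so that $|G|>0$. The unit field $(z-z_t)/|z-z_t|$ is normal to $\partial B$ and has divergence at least $1/t$ on $G$. The divergence theorem gives $P(A\setminus G)\le P(A)-|G|/t$. Hence $D(A\setminus G)<0$, which is impossible. $\square$

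A *chart* is a rectangle $R=(-d,d)\times(-2Ld,2Ld)$ such that this description holds in a neighbourhood of $\overline R$. Put $\Lambda(s)=\sqrt{1+s^2}$. Since lowering $\phi$ is always admissible, the distribution

$$m:=1+\big(\Lambda'(\phi')\big)'$$

is a nonnegative measure.

An *anchor* of $A$ is a point of $\partial A$ near which $\partial A$ is not a unit circular arc with $A$ on its concave side. In a chart, the anchors correspond to the support of $m$. By (F2), they form a compact subset of $\partial\Omega$, so

$$\phi=\psi\quad\text{on }\operatorname{supp}m. \tag{3.1}$$

Every component of $\partial A$ contains an anchor. Otherwise it would be a unit circle, and the part of $A$ inside it would contradict (F1).

Suppose that there are finitely many anchors. Then $\partial A$ consists of unit arcs joining them. At each anchor $\phi'$ jumps upward, so that $A$ has a re-entrant corner. Describe one of the arcs as $\{r=1,\ 0\le\theta\le\omega\}$ in polar coordinates. Fix a small $\kappa\in(0,1)$ such that the closure of the lens

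$$N:=\{0<\theta<\omega,\ |r-1|<\kappa\min(\theta,\omega-\theta)\}$$

meets $\partial A$ only along this arc.

Let $V$ vanish at $0$ and $\omega$ and have Lipschitz constant less than $\kappa$. Replacing $A\cap N$ by $\{r<1+V(\theta)\}\cap N$ gives a set $A_V$ with

$$D(A_V)=I(V):=\int_0^\omega j(V,V')\,d\theta,\qquad j(a,b):=\sqrt{(1+a)^2+b^2}-1-a-\frac{a^2}2 .$$

For $|a|\le1/2$ we have

$$\frac{b^2}{2(1+a)}-\frac{a^2}2-b^4\le j(a,b)\le\frac{b^2}{2(1+a)}-\frac{a^2}2. \tag{3.2}$$

Taking $V=-t\sin(\pi\theta/\omega)$ with small $t>0$ shows that $\omega\le\pi$. Thus $A$ is scalloped exactly when it has finitely many anchors and all its arcs have $\omega=\pi$.

### 3.2. Nearly optimal sets

We regularize nearly optimal sets by penalization, in the spirit of the selection principle of Cicalese and Leonardi [5].

**Lemma 3.2.** *Let $E_k\subset\Omega$ converge in $L^1$ to a Cheeger set $A$, with $D(E_k)\to0$. There are sets $F_k\subset\Omega$ such that*

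$$D(F_k)+|F_k\triangle E_k|\le D(E_k), \tag{3.3}$$

*and with the following property. In the part $\{|x|<d/2\}$ of any fixed chart, for large $k$, we have $F_k=\{y<\phi_k(x)\}$. Here $\phi_k$ is $3L$-Lipschitz, $\phi_k\to\phi$ uniformly, and*

$$\phi_k''\ge-C,\qquad |\phi_k''|\le C\ \text{ on }\{\phi_k<\psi\}. \tag{3.4}$$

*Proof.* Let $F_k$ minimize $D(F)+|F\triangle E_k|$ among subsets of $\Omega$. Then (3.3) holds, and

$$P(F_k)\le P(F)+2|F\triangle F_k|\qquad\text{for all }F\subset\Omega. \tag{3.5}$$

By the regularity theory of almost minimizers [14, Thm. 21.8] and the first variation, $\partial F_k\cap\Omega$ is an embedded $C^{1,1}$ curve of curvature at most $2$.

The usual comparison with $F_k\setminus B_s(z)$ gives $|F_k\cap B_s(z)|\ge cs^2$ for $z$ in the support of $\chi_{F_k}$ and $s\le s_0$, with absolute constants $c,s_0$. Comparison with $F_k\cup B_s(z)$ gives the same estimate for the complement when $B_s(z)\subset\Omega$. Since $F_k\to A$ in $L^1$, the sets $F_k\triangle A$ lie in shrinking neighbourhoods of $\partial A$. In the chart, $F_k\triangle A$ and $\partial F_k$ therefore lie in $\{|y-\phi(x)|\le\tau_k\}$, with $\tau_k\to0$.

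Choose $\ell<d/8$ so small that a direction of slope at least $3L$ keeps a slope at least $2L$ after any rotation by at most $2\ell$. Slopes are taken in absolute value. Suppose that $\partial F_k\cap\Omega$ has slope greater than $3L$ at a point with $|x|<3d/4$, and follow the curve downward. Over a length $\ell$, both $y-\psi(x)$ and $y-\phi(x)$ decrease at rate at least $1/3$. So the curve stays in $\Omega$, and $\ell/3\le2\tau_k$. This is false for large $k$.

Now take a point of $\partial F_k\cap\Omega$ with abscissa $|x_0|<d/2$. Follow the curve in each direction until it reaches $\partial\Omega$ or until $|x-x_0|=\ell$. We obtain a graph over an interval of some length $\lambda>0$.

Suppose that $F_k$ lies on the upper side of this graph, and remove the part of $F_k\cap R$ above it. The area changes by at most $2\tau_k\lambda$, and a length at least $\lambda$ of boundary disappears. New boundary appears only above an end with $|x-x_0|=\ell$, so its total length is at most $4\tau_k\lambda/\ell$. This contradicts (3.5) for large $k$.

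Hence $|n_x|\le3Ln_y$ a.e. on $\partial^*F_k$ for $|x|<d/2$, and (F3) gives $\phi_k$. Finally, (3.5) yields $(\Lambda'(\phi_k'))'\ge-2$ everywhere and $(\Lambda'(\phi_k'))'\le2$ on $\{\phi_k<\psi\}$. This proves (3.4). $\square$

## 4. Stability and viscous dissipation

### 4.1. A local stability estimate

Cheeger sets may form continuous families, so $D(E)$ cannot control $|E\triangle A|$. It does control this difference in a well-chosen disc.

**Proposition 4.1.** *Let $A$ be a Cheeger set. Put $\gamma=1/3$ if $A$ is scalloped and $\gamma=1/2$ otherwise. There are $\eta,C>0$ and, for each $\varepsilon\in(0,\eta)$, a disc $B_\varepsilon$ centred on $\partial A$, of radius at most $1$, such that*

$$|(E\triangle A)\cap B_\varepsilon|\le C\varepsilon^\gamma|B_\varepsilon| \tag{4.1}$$

*for every $E\subset\Omega$ with $|E\triangle A|<\eta$ and $D(E)\le\varepsilon$.*

*Proof.* The discs chosen below depend only on $\Omega$, $A$ and $\varepsilon$, and they satisfy $\varepsilon\le C\varepsilon^\gamma|B_\varepsilon|$. Arguing by contradiction, it suffices to prove (4.1), for large $k$, along any sequence with $E_k\to A$ and $D(E_k)\le\varepsilon_k\to0$. By (3.3), we may replace $E_k$ by $F_k$.

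We write $\varepsilon=\varepsilon_k$ and, in a chart, $w=\phi_k-\phi$ and $\tau=\|w\|_\infty$, so that $\tau\to0$. By (3.1), $w\le0$ on $\operatorname{supp}m$.

*Step 1. Infinitely many anchors.* Take a chart at an accumulation point of anchors. Choose disjoint closed intervals $I_1,I_2\subset(-d/2,d/2)$, with $I_1$ on the left, and smooth functions $0\le\zeta_i\le1$ supported in $I_i$ with $\int\zeta_i\,dm>0$.

Let $t=\min_{I_i}|w|$. If $t>0$, then $w\le-t$ on $I_i$, because $I_i$ meets $\operatorname{supp}m$. Thus $\phi_k+t\zeta_i$ is admissible, and

$$0\le\varepsilon+t\int\big(\Lambda'(\phi_k')\zeta_i'-\zeta_i\big)+Ct^2.$$

By (3.4) and uniform convergence, $\phi_k'\to\phi'$ a.e. The integral therefore tends to $-\int\zeta_i\,dm<0$. Since $t\le\tau$, we get $t\le C\varepsilon$. So there are points $a_i\in I_i$ with $|w(a_i)|\le C\varepsilon$.

Replace $\phi_k$ by $\phi$ on $(a_1,a_2)$. The resulting set has nonnegative deficit, so

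$$\int_{a_1}^{a_2}\big(\Lambda(\phi_k')-\Lambda(\phi')-w\big)\le\varepsilon+|w(a_1)|+|w(a_2)|.$$

The function $\Lambda$ is uniformly convex on bounded sets. After an integration by parts, the left side is seen to be at least

$$c\int_{a_1}^{a_2}w'^2-\int_{(a_1,a_2)}w\,dm-|w(a_1)|-|w(a_2)|.$$

Hence $\int_{a_1}^{a_2}w'^2\le C\varepsilon$, and $|w|\le C\sqrt\varepsilon$ between $I_1$ and $I_2$. A fixed small disc centred on this part of $\partial A$ satisfies (4.1).

*Step 2. Finitely many anchors: reduction to one arc.* Fix an arc, with $\omega<\pi$ if $A$ is not scalloped. In a small chart at one of its ends, $\phi'$ has a jump $\alpha>0$ at $0$, and $\phi''$ is bounded elsewhere. Also $w(0)\le0$.

If $w'(0+)=-\beta<0$, then $w<0$ just to the right of $0$. By (3.4), $w''\le C$ as long as $w$ remains negative. Taking $C$ large enough, we get $w(x)\le-\beta x+Cx^2/2$ on $[0,\beta/C]$, and so $\beta^2\le2C\tau$. Together with the symmetric argument, this gives

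$$w'(0+)\ge-C\sqrt\tau,\qquad w'(0-)\le C\sqrt\tau. \tag{4.2}$$

If $w(0)<0$, then $\phi_k$ is $C^1$ near $0$ and $w'$ jumps by $-\alpha$, contradicting (4.2). So $w(0)=0$.

On $(0,d/2)$ we have $w''\ge-C$ and $|w|\le\tau$. Difference quotients with step $\sqrt\tau$ give $w'\le C\sqrt\tau$ on $(0,d/4)$ and $w'\ge-C\sqrt\tau$ on $(\sqrt\tau,d/4)$. By (4.2), the latter bound extends to $(0,\sqrt\tau)$. The same holds to the left of $0$, and difference quotients also give $|w'|\le C\sqrt\tau$ near interior points of the arc.

Thus $\partial F_k$ contains a curve with the same ends as the arc, which converges to it in Lipschitz norm. If $\kappa$ was fixed small enough, it follows that

$$F_k\cap N=\{r<1+W(\theta)\}\cap N,\qquad W(0)=W(\omega)=0,\qquad \|W'\|_\infty=o(1).$$

Replacing $F_k\cap N$ by $A\cap N$ gives a subset of $\Omega$ with deficit $D(F_k)-I(W)$. Hence $I(W)\le\varepsilon$. Moreover, $A_V\subset\Omega$ whenever $V\le W^+$, so for $V$ as in Section 3.1,

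$$V\le W^+\quad\Longrightarrow\quad I(V)\ge0. \tag{4.3}$$

Since $I(W)=I(W^+)+I(-W^-)$, both terms are at most $\varepsilon$.

If $\omega<\pi$, then (3.2) and Wirtinger's inequality give $I(W)\ge c\int W'^2$. So $|W|\le C\sqrt\varepsilon$, and a fixed disc in $N$ centred on the arc satisfies (4.1). It remains to treat $\omega=\pi$. We put $\rho=\varepsilon^{1/3}$.

*Step 3. Inward displacement of a half circle.* Write $Z=W^-=t\sin\theta+Y$, where $Y$ is orthogonal to $\sin\theta$ in $L^2(0,\pi)$. Then $t\ge0$ and $t+\|Y'\|_\infty=o(1)$. By (3.2),

$$\rho^3\ge I(-Z)\ge\frac12\int(Z'^2-Z^2)+\frac12\int ZZ'^2-\int Z'^4.$$

With $y=\|Y'\|_{L^2}$, we have

$$\int(Z'^2-Z^2)\ge\frac34y^2,\qquad \int ZZ'^2=\frac23t^3+O(t^2y)+o(1)y^2,\qquad\int Z'^4\le Ct^4+o(1)y^2.$$

Since $t^2y\le t^{7/2}+t^{1/2}y^2$, we obtain $t^3+y^2\le C\rho^3$. Therefore

$$W^-(\theta)\le C\rho\,\theta+C\rho^{3/2}\theta^{1/2}, \tag{4.4}$$

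and the symmetric bound holds at the other end.

*Step 4. Outward displacement of a half circle.* A half circle may be able to move outward at no cost. We show that an obstacle nevertheless holds it near one of its ends. This uses the cubic gain observed in [13, Lem. 2.11]. Let

$$V(\theta)=M\rho\,\sin\frac{\pi(\theta-2\rho)}{\pi-4\rho}\quad\text{on }[2\rho,\pi-2\rho],$$

and $V=0$ elsewhere. For a large absolute constant $M$ and small $\rho$, (3.2) gives

$$I(V)\le\frac12\int(V'^2-V^2)-\frac14\int VV'^2\le(CM^2-cM^3)\rho^3<0.$$

So some point of $\{1<r<1+V(\theta)\}$ lies outside $\Omega$. Choose such a point, depending only on $\Omega$, the arc and $\rho$, and let $\theta_*$ be its angle. Exchanging the ends of the arc if necessary, we have $2\rho<\theta_*\le\pi/2$. Since $F_k\subset\Omega$,

$$W^+(\theta_*)\le V(\theta_*)\le U(\theta_*),\qquad U(\theta):=4M\rho\sin\theta.$$

Let $X=(W^+-U)^+$ on $[0,\theta_*]$ and $X=0$ elsewhere. By (4.3),

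$$\rho^3\ge I(W^+)-I(W^+-X)=\int_0^{\theta_*}\big(j(U+X,U'+X')-j(U,U')\big).$$

The Hessian of $j$ at the origin is $\operatorname{diag}(-1,1)$, and $\nabla j(U,U')=(-U,U')+O(\rho^2)$. Moreover, $\int(U'X'-UX)=0$, and $\int X^2\le\frac14\int X'^2$ because $\theta_*\le\pi/2$. Taylor's formula gives

$$\rho^3\ge c\|X'\|_{L^2}^2-C\rho^2\|X'\|_{L^2}.$$

Hence $\|X'\|_{L^2}\le C\rho^{3/2}$, and $W^+\le U+X\le C\rho^2$ on $[0,2\rho]$.

Together with (4.4), this shows that $|W|\le C\rho^2$ on $[0,2\rho]$. Let $B_\varepsilon$ be the disc of radius $\kappa\rho/4$ centred at the point of the arc with angle $\rho$. It lies in $N\cap\{\theta<2\rho\}$, so

$$|(F_k\triangle A)\cap B_\varepsilon|\le C\rho^3\le C\rho|B_\varepsilon|. \qquad\square$$

### 4.2. From sets to functions

**Proposition 4.2.** *Let $v_k\ge0$ in $H^1_0(\Omega)$ satisfy $\int v_k=1$ and $D(v_k)\le\varepsilon_k$, where $0<\varepsilon_k\to0$. Assume that $v_k\to v$ in $L^1$. Then*

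$$\liminf_k\varepsilon_k^{1/3}\mathcal E(v_k)>0.$$

*If moreover $\varepsilon_k^{1/2}\mathcal E(v_k)\to0$, then for a.e. $s>0$ the set $\{v>s\}$ is either negligible or a scalloped Cheeger set.*

*Proof.* By lower semicontinuity, $D(v)=0$. So for a.e. $s_0\in(0,\operatorname{ess\,sup}v)$, the set $A=\{v>s_0\}$ is a Cheeger set and $|\{v=s_0\}|=0$. Fix any such $s_0$, and take $\gamma,\eta$ from Proposition 4.1.

There is $\sigma\in(0,s_0)$ such that $|\{v_k>s\}\triangle A|<\eta$ for $|s-s_0|\le\sigma$ and large $k$. By the coarea formula, there are levels

$$s_1\in(s_0-\sigma,s_0-\sigma/2),\qquad s_2\in(s_0+\sigma/2,s_0+\sigma)$$

with $D(\{v_k>s_i\})\le\varepsilon:=4\varepsilon_k/\sigma$. Both level sets satisfy (4.1) in the same disc $B=B_\varepsilon$. So do all the intermediate ones, with $2C$ in place of $C$.

Since $A$ is Lipschitz, both $A$ and its complement occupy a fixed fraction of $B$. For large $k$, the relative isoperimetric inequality then gives $P(\{v_k>s\};B)\ge c|B|^{1/2}$ for $s_1<s<s_2$. By the coarea formula and the Cauchy–Schwarz inequality,

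$$c\sigma|B|^{1/2}\le\int_{B\cap\{s_1<v_k<s_2\}}|\nabla v_k|\le\big(C\varepsilon^\gamma|B|\big)^{1/2}\Big(\int_B|\nabla v_k|^2\Big)^{1/2}.$$

Thus, for large $k$,

$$\int_B|\nabla v_k|^2\ge c\,\varepsilon_k^{-\gamma}. \tag{4.5}$$

Both assertions follow. $\square$

**Theorem 4.3.** *For every bounded Lipschitz domain $\Omega\subset\mathbb R^2$, there is $C$ such that*

$$\|u\|_{L^1}^7\le C\,D(u)\,\mathcal E(u)^3\qquad\text{for all }u\in H_0^1(\Omega).$$

*If $\Omega$ has no scalloped Cheeger set, then also $\|u\|_{L^1}^5\le C\,D(u)\,\mathcal E(u)^2$.*

*Proof.* Suppose that the first inequality fails. Taking absolute values and normalizing, we find $v_k\ge0$ with $\int v_k=1$, and numbers $\varepsilon_k>D(v_k)$, such that $\varepsilon_k\mathcal E(v_k)^3\to0$. Poincaré's inequality gives $\mathcal E(v_k)\ge c$, so $\varepsilon_k\to0$. The sequence is bounded in $BV$, and a subsequence converges in $L^1$. This contradicts Proposition 4.2.

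If the second inequality fails, the same argument gives $\varepsilon_k^{1/2}\mathcal E(v_k)\to0$. Proposition 4.2 then produces a scalloped Cheeger set. $\square$

## 5. Onset, selection and stopping

Throughout this section, $\Omega$ is any bounded Lipschitz domain of the plane. We first construct test functions.

**Lemma 5.1.** *Let $A$ be a Cheeger set with finitely many anchors. For small $t>0$, there is $v\in H_0^1(\Omega)$ with $0\le v\le1$, $\int v\ge|A|/2$ and*

$$D(v)\le Ct^2,\qquad\mathcal E(v)\le C/t. \tag{5.1}$$

*If $A$ is scalloped, one can instead achieve*

$$D(v)\le Ct^3,\qquad\mathcal E(v)\le C|\log t|/t. \tag{5.2}$$

*Proof.* For (5.1), take $Z(\theta)=\sin^{2/3}(\pi\theta/\omega)$ on each arc, and $\sigma=t^2$. For (5.2), take $Z(\theta)=\sin\theta$ and $\sigma=t^3$. Since the corners are re-entrant, the layers

$$\{0<\theta<\omega,\ 1-tZ(\theta)<r<1\}$$

are disjoint and contained in $A$ for small $t$.

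Define $v_0=(1-r)/(tZ(\theta))$ in the layers, $v_0=1$ in the rest of $A$, and $v_0=0$ outside $A$. This function is locally Lipschitz away from the set $\Sigma$ of anchors. For $0<s<1$, (3.2) gives

$$D(\{v_0>s\})=\sum_{\text{arcs}}I(-stZ)\le\frac{s^2t^2}2\sum_{\text{arcs}}\int_0^\omega\Big(\frac{Z'^2}{1-t}-Z^2\Big)\le C\sigma.$$

Let $v=\zeta v_0$, where $\zeta=\min\{1,(\operatorname{dist}(\cdot,\Sigma)/\sigma-1)^+\}$. Then $v\in H^1_0(\Omega)$ and $\int v\to|A|$ as $t\to0$. Since $\int|\nabla\zeta|\le C\sigma$, we have $D(v)\le C\sigma$.

Finally, $\int|\nabla\zeta|^2\le C$, and in a layer $\zeta$ vanishes unless $c\sigma<\theta<\omega-c\sigma$. Integrating in $r$, we obtain

$$\mathcal E(v)\le C+C\sum_{\text{arcs}}\int_{c\sigma}^{\omega-c\sigma}\Big(\frac1{tZ}+\frac{tZ'^2}{Z}\Big)d\theta .$$

This gives the stated bounds. $\square$

**Theorem 5.2.** *The alternative (1.2) holds for all small $\delta>0$, with positive constants depending on $\Omega$. Moreover, if some Cheeger set has finitely many anchors, then $Q(\delta)\ge c\,\delta^{3/2}$ for small $\delta$.*

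*Proof.* By (2.1), both $D(u_\delta)$ and $\mathcal E(u_\delta)$ are at most $\delta Q$. Theorem 4.3 gives $Q^7\le C(\delta Q)^4$. If there is no scalloped Cheeger set, it also gives $Q^5\le C(\delta Q)^3$. These are the upper bounds.

For the lower bounds, apply (2.2) to the functions of Lemma 5.1. Take $t=c\delta^{1/3}$ in (5.2) and $t=c\delta^{1/2}$ in (5.1), with $c$ small. $\square$

**Theorem 5.3.** *Assume that $\Omega$ has a scalloped Cheeger set, and let $v$ be a cluster point in $L^1$ of $v_\delta:=u_\delta/Q(\delta)$ as $\delta\to0$. Then, for a.e. $s>0$, the set $\{v>s\}$ is either negligible or a scalloped Cheeger set. If there is exactly one scalloped Cheeger set $S$, then $v_\delta\to\chi_S/|S|$ in $L^1$.*

*Proof.* By (2.1) and Theorem 5.2,

$$D(v_\delta)\le\delta,\qquad\mathcal E(v_\delta)\le\frac{\delta}{Q(\delta)}\le C\delta^{-1/3}|\log\delta|. \tag{5.3}$$

Hence $(v_\delta)$ is bounded in $BV$ and $\delta^{1/2}\mathcal E(v_\delta)\to0$. Proposition 4.2 applies. The last assertion follows by compactness, since $\int v=1$. $\square$

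We turn to the unsteady problem

$$\partial_tu-\Delta u-\operatorname{div}\frac{\nabla u}{|\nabla u|}=f(t,x),\qquad u|_{\partial\Omega}=0,\qquad u(0)=u^0\in L^2(\Omega).$$

It is understood as the subgradient evolution in $L^2$ associated with $\frac12\mathcal E(u)+\int|\nabla u|$. For bounded measurable $f$, it has a unique solution, which is continuous in $L^2$ for $t\ge0$ and locally absolutely continuous for $t>0$ [2, Thm. 3.6].

**Theorem 5.4.** *If $|f|\le h$ a.e., then $u(t)=0$ for all*

$$t\ge C\log\big(1+\|u^0\|_{L^2}^{1/4}\big),$$

*where $C$ depends only on $\Omega$. If $\Omega$ has a scalloped Cheeger set and $f\equiv h$, then $1/4$ cannot be replaced by a larger exponent.*

*Proof.* Put $X=\mathcal E(u)+D(u)$. Testing the variational inequality with $0$ and $2u$ gives $\frac12\frac d{dt}\|u\|_{L^2}^2\le-X$. The planar Sobolev inequality and Theorem 4.3 yield

$$\|u\|_{L^2}\le C\big(D(u)+\|u\|_{L^1}\big)\le C(X+X^{4/7}).$$

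Poincaré's inequality gives $\|u\|_{L^2}^2\le CX$. Hence $X\ge c(\|u\|_{L^2}^{7/4}+\|u\|_{L^2}^2)$. As long as $y=\|u\|_{L^2}^{1/4}$ is positive, it satisfies $y'\le-c(1+y)$. This proves the bound.

For $f\equiv h$, the evolution is the gradient flow of $J_0\ge0$. If $u^0\in H^1_0(\Omega)$ and $u(T)=0$, then

$$\|u^0\|_{L^2}^2\le T\int_0^T\|\partial_tu\|_{L^2}^2\le TJ_0(u^0).$$

Take $u^0=av$ with small $a>0$, where $v$ satisfies (5.2) with parameter $a^{1/4}$. Then $\|u^0\|_{L^2}$ is of order $a$, and $J_0(u^0)\le Ca^{7/4}|\log a|$. Therefore $T\ge c\,a^{1/4}/|\log a|$. $\square$

## 6. Examples

**Two hexagonal domains.** Consider six rays from a point $O$, separated by angles $\pi/3$. Let $H$ be the hexagon whose vertices lie on these rays, at distances alternately $a$ and $b$ from $O$, with $\sqrt2<a\le b<2a$. It is convex and equilateral, and consists of six congruent acute triangles $Opp'$.

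Attach to each side, outside $H$, a segment of a unit disc with opening $\omega\le\pi$. We require

$$a^2+b^2-ab=4\sin^2\frac\omega2,\qquad\frac{\sqrt3}2ab=\omega+\sin\omega .$$

The first condition makes the segments fit. The second makes both the perimeter and the area of the resulting Lipschitz domain equal to $6\omega$. We use two solutions.

- The domain $S$ has $\omega=\pi$, $ab=2\pi/\sqrt3$ and $(b-a)^2=4-ab$. Thus $a=1.62\ldots$ and $b=2.23\ldots$
- The domain $S'$ has $a=b=2\sin(\omega/2)$. The intermediate value theorem provides a solution $\omega\in(2\pi/3,\pi)$, so that $\sqrt3<a<2$.

**Lemma 6.1.** *We have $h(S)=h(S')=1$. In particular, each domain is a Cheeger set of itself, and $S$ is scalloped.*

*Proof.* Let $\Omega$ be either domain, $r=1/h(\Omega)$, and $\Omega^r=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)\ge r\}$. We use [12, Thm. 1.4, Rem. 1.3]: for a Jordan domain with negligible boundary, if $\Omega^r$ is path connected, then $|\Omega^r|=\pi r^2$.

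Since $P(\Omega)=|\Omega|\le6\pi$, the isoperimetric inequality gives $1\le r\le\sqrt6/2$. The altitudes of $Opp'$ from $p$ and $p'$ are at least $a\sqrt3/2>r$.

Let $q$ be the centre of the arc joining $p$ and $p'$. Between the rays $Op$ and $Op'$, the domain consists of the circular sector $qpp'$ and the quadrilateral $\Delta=Opqp'$, which is a triangle when $\omega=\pi$. Each piece has area $\omega/2$.

Points of the sector other than $q$ are at distance less than $1$ from $\partial\Omega$. For a point of $\Delta$, symmetry shows that a nearest boundary point lies on the arc $pp'$, and it can then be taken to be $p$ or $p'$. So the part of $\Omega^r$ between the two rays is

$$\overline\Delta\setminus\big(B_r(p)\cup B_r(p')\big).$$

From any point of this set, move perpendicularly away from the line $pp'$ until $Op$ or $Op'$ is reached, and then along that side to $O$. The first move increases the distances to $p$ and $p'$. The second stays in the set by the bound on the altitudes. Hence $\Omega^r$ is path connected.

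The unit sectors of $\Delta$ at $p$ and $p'$ are disjoint and contained in $\Delta$, and their angles add up to $\omega-\pi/3$. Therefore

$$\pi r^2=|\Omega^r|\le6\Big(\frac\omega2-\frac{\omega-\pi/3}2\Big)=\pi,$$

and $r=1$. $\square$

**The exponent $3/2$.** The anchors of a scalloped Cheeger set of $S'$ would be re-entrant corners lying on $\partial S'$, hence vertices of $H$. No two of these vertices are at distance $2$, so there is no such set. Since $S'$ has finitely many anchors, Theorem 5.2 shows that $Q(\delta)$ has exactly the order $\delta^{3/2}$ for $\Omega=S'$.

**Selection of a small part of the maximal Cheeger set.** For $\ell\ge0$, let $\Omega_\ell$ be obtained from $S$ by inserting a $2\times\ell$ rectangle between each side of $H$ and its half disc. These fingers are modelled on the Pinocchio set of [13, Ex. 4.6]. The domain $\Omega_\ell$ is Lipschitz, contains $S$, and satisfies $P(\Omega_\ell)=|\Omega_\ell|=6\pi+12\ell$.

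**Theorem 6.2.** *The maximal Cheeger set of $\Omega_\ell$ is $\Omega_\ell$ itself, whereas*

$$\frac{u_\delta}{Q(\delta)}\to\frac{\chi_S}{|S|}\ \text{ in }L^1\text{ as }\delta\to0,\qquad\text{and}\qquad\frac{|S|}{|\Omega_\ell|}=\frac\pi{\pi+2\ell}.$$

*For $\ell=0$, the flow rate has exactly the order $\delta^{4/3}|\log\delta|^{-1}$.*

*Proof.* In each finger, use coordinates in which the side of $H$ is $[-1,1]\times\{0\}$ and the finger points upward. The unit field $(x,\sqrt{1-x^2})$ has divergence $1$ and equals the outer normal of $S$ on its half circle. The divergence theorem gives $D(F)\ge D(S)=0$ whenever $S\subset F\subset\Omega_\ell$. For any $E\subset\Omega_\ell$, submodularity of the perimeter and Lemma 6.1 then give

$$D(E)\ge D(E\cup S)+D(E\cap S)\ge0.$$

So $h(\Omega_\ell)=1$, and both $S$ and $\Omega_\ell$ are Cheeger sets.

Let $A$ be a scalloped Cheeger set of $\Omega_\ell$. Its anchors are vertices of $H$, because $\partial\Omega_\ell$ is $C^1$ elsewhere. Only neighbouring vertices are at distance $2$, and no component of $\partial A$ is a full circle. Hence $\partial A$ is a single curve that visits the six vertices in cyclic order.

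Orient this curve with $A$ on its left, so that each half circle lies to the right of its chord. Green's formula gives $|A|=3\pi\pm|H|$, according to whether the vertices are visited counterclockwise or clockwise. Since $|H|=3\pi$, the order is counterclockwise, and $A=S$. Theorem 5.3 now gives the convergence.

Finally, let $\ell=0$. In the proof of Proposition 4.1 with $A=S$, we have $W\le0$. So (4.4) gives $|W(\theta)|\le C\rho\theta$ for $\rho/2\le\theta\le2$. Consequently, (4.1) holds with a common constant for all the discs of radius $\kappa\theta/4$ centred on the arc at the angles $\theta=2^{-i}\in[\rho,1]$. The error $\rho^3$ allowed by (3.3) is harmless, since $\rho^3\le\rho\theta^2$.

These discs are disjoint, and there are at least $c|\log\rho|$ of them. Summing (4.5) over them gives

$$\mathcal E(v_\delta)\ge c\,\delta^{-1/3}|\log\delta|.$$

By (5.3), $Q(\delta)\le C\delta^{4/3}|\log\delta|^{-1}$. The matching lower bound is in Theorem 5.2. $\square$

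On $\Omega_\ell$, the projections of [4, Thm. 3.2] thus converge to a positive constant on the whole domain. The normalized velocity of the landslide concentrates instead on $S$, whose share of the domain tends to zero as $\ell\to\infty$.

## References

[1] N.J. Balmforth, R.V. Craster, D.R. Hewitt, S. Hormozi and A. Maleki, Viscoplastic boundary layers. *J. Fluid Mech.* **813** (2017) 929–954.

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam (1973).

[3] G. Buttazzo, G. Carlier and M. Comte, On the selection of maximal Cheeger sets. *Differential Integral Equations* **20** (2007) 991–1004.

[4] G. Carlier, M. Comte and G. Peyré, Approximation of maximal Cheeger sets by projection. *ESAIM: M2AN* **43** (2009) 139–150.

[5] M. Cicalese and G.P. Leonardi, A selection principle for the sharp quantitative isoperimetric inequality. *Arch. Ration. Mech. Anal.* **206** (2012) 617–643.

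[6] J.I. Díaz, R. Glowinski, G. Guidoboni and T. Kim, Qualitative properties and approximation of solutions of Bingham flows: on the stabilization for large time and the geometry of the support. *RACSAM* **104** (2010) 153–196.

[7] G. Duvaut and J.-L. Lions, *Les inéquations en mécanique et en physique*. Dunod, Paris (1972).

[8] R. Glowinski, *Numerical Methods for Nonlinear Variational Problems*. Springer, New York (1984).

[9] P. Hild, I.R. Ionescu, T. Lachand-Robert and I. Rosca, The blocking of an inhomogeneous Bingham fluid. Applications to landslides. *ESAIM: M2AN* **36** (2002) 1013–1026.

[10] J.A. Iglesias, G. Mercier and O. Scherzer, Critical yield numbers and limiting yield surfaces of particle arrays settling in a Bingham fluid. *Appl. Math. Optim.* **82** (2020) 399–432.

[11] I.R. Ionescu and T. Lachand-Robert, Generalized Cheeger sets related to landslides. *Calc. Var. Partial Differential Equations* **23** (2005) 227–249.

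[12] G.P. Leonardi, R. Neumayer and G. Saracco, The Cheeger constant of a Jordan domain without necks. *Calc. Var. Partial Differential Equations* **56** (2017) Art. 164.

[13] G.P. Leonardi and A. Pratelli, On the Cheeger sets in strips and non-convex domains. *Calc. Var. Partial Differential Equations* **55** (2016) Art. 15.

[14] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, Cambridge (2012).

[15] P.P. Mosolov and V.P. Miasnikov, Variational methods in the theory of the fluidity of a viscous-plastic medium. *J. Appl. Math. Mech.* **29** (1965) 545–577.

[16] J.G. Oldroyd, Two-dimensional plastic flow of a Bingham solid: a plastic boundary-layer theory for slow motion. *Proc. Cambridge Philos. Soc.* **43** (1947) 383–395.
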